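# OPTIMUM PROPERTIES OF THE HIGH-DIMENSIONAL SAMPLE COVARIANCE MATRIX AMONG ESTIMATES CONSISTENT FOR EVERY VARIANCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We consider whether the sample covariance matrix $S$ keeps any asymptotic optimum property when the dimension $p$ is comparable with the number $n$ of observations. In section 4 of [16], Stein reviewed the arguments for $S$ as an estimate of a normal covariance matrix $\Gamma$. He gave most weight to the fact that $\xi'S\xi$ is consistent for the variance $\xi'\Gamma\xi$, uniformly in $\xi$, $\Gamma$ and $p$. On the other hand $\xi'S^{-1}\xi$ is too large and $\det S$ is much too small, and he asked whether some other estimate is consistent for all three quantities at once. He also found an estimate with smaller risk than $S$, but objected that it is inconsistent for variances.

We shall show that consistency for variances by itself forces these defects, and in at least the amounts in which $S$ has them. Let $p/n\to\gamma\in(0,\infty)$, and let the population be arbitrary except that its linear forms have bounded kurtosis. Let $\hat\Gamma$ be any nonnegative definite estimate which is consistent for every variance, uniformly over a neighborhood of this population of fixed, arbitrarily small size. Then at this population, for every convex Lipschitz function $f$,

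$$\frac1p\operatorname{tr}f(\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2})\ \ge\ \frac1p\operatorname{tr}f(\Gamma^{-1/2}S\Gamma^{-1/2})-o_P(1).\tag{1.1}$$

If $\Gamma$ is bounded, the same comparison holds for the eigenvalues of $\hat\Gamma$ and of $\hat\Gamma-\Gamma$. There is no exceptional set of populations at which superefficiency can occur. For a normal population only normal neighbors are needed, and when $\gamma<1$ the result includes Stein's loss function. Thus the gains of order $p$ achieved by Stein's estimate, or by the nonlinear shrinkage of Ledoit and Wolf [11], cannot be had by any method without misestimating some variance. The result concerns averages over the spectrum, so it does not forbid gains confined to a few eigenvalues.

It follows that no two of Stein's three requirements are compatible when $0<\gamma<1$. We also determine how nearly they can be met for normal observations and all $p\le n$. Asymptotically, the smallest factor within which one matrix can estimate each $\xi'\Gamma\xi$, each $\xi'\Gamma^{-1}\xi$ and $(\det\Gamma)^{1/p}$, uniformly in $\Gamma$, is

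$$K(\gamma)=\begin{cases}(1-\gamma)^{-1/2},&0\le\gamma\le 3/4,\\[2pt] 2+\log\dfrac1{4(1-\gamma)},&3/4\le\gamma<1,\end{cases}\tag{1.2}$$

evaluated at $\gamma=(p-1)/n$. A multiple of $S$ attains this up to $\gamma=3/4$ and not beyond. For $p=n$ the factor is asymptotic to $\log n$.

There are two classical reasons for preferring $S$. The theorem of Lehmann and Scheffé [12] applies in any dimension but requires exact unbiasedness. Hájek's convolution theorem [8] requires regularity on the scale $n^{-1/2}$ and a fixed dimension. Koltchinskii [10] developed a theory of efficiency for individual smooth functionals of $\Gamma$ when $p\le n^\alpha$, $\alpha<1$. For proportional dimensions there are many consistent estimates of quadratic forms (see Mestre [13]), but I know of no earlier theorem like (1.1). El Karoui [7] analyzed the bias of $S^{-1}$ and its consequences for portfolio selection. Cai, Liang and Zhou [6] showed that the minimax mean squared error for $\log\det\Gamma$ is at least $2p/n$, which already indicates that Stein's requirement on the determinant is too strong. The contribution here lies in (1.1) and (1.2) rather than in the bare negative answer. Bickel and Ritov [2] studied estimates that serve many functionals at once in nonparametric problems, and Brown and Low [5] studied the price of superefficiency there.

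The proof of (1.1) starts from the discovery of Onatski, Moreira and Hallin [15] that a small perturbation of rank one, in a random direction, of a normal covariance matrix is contiguous to no perturbation. We construct such a perturbation for an arbitrary population, in such a way that the posterior distribution of the direction is exactly normal. The lower bound in (1.2) uses the reduction to the triangular group from [16].

Section 2 contains the definitions. In section 3 we prove an asymptotic substitute for the completeness of a sufficient statistic. In section 4 we deduce (1.1), a similar result for the inverse, and the answer to Stein's question. Section 5, which is independent of the others, treats (1.2).

**2. Estimates consistent for every variance.** In sections 2 to 4, $n\to\infty$ and $p/n\to\gamma\in(0,\infty)$. Let $X_1,\dots,X_n$ be independent $p$-dimensional vectors with common distribution $P$, and put

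$$\Gamma(P)=E\,X_1X_1',\qquad S=\frac1n\sum_{i=1}^nX_iX_i' .$$

We use moments about the origin; unknown means are discussed in section 4. We fix a sequence of populations $P_n$, with $\Gamma_n=\Gamma(P_n)$ nonsingular, such that for some constant $\kappa$ and all $\xi$

$$E(\xi'X_1)^4\le\kappa\,(\xi'\Gamma_n\xi)^2 .\tag{2.1}$$

Unless another distribution is named, expectations and the symbols $o_P$, $O_P$ refer to sampling from $P_n$.

We write $\tau A=p^{-1}\operatorname{tr}A$. Functions of a symmetric matrix, including $|A|$, are defined through its eigenvalues. A *bounded* sequence of $p\times p$ matrices is a nonrandom sequence with bounded operator norms, and its index will usually be omitted. All statistics may be randomized.

Fix $\varepsilon>0$. We allow either of two neighborhoods $\mathcal N_n$ of $P_n$.

(a) *The general case.* $\mathcal N_n$ consists of all $P$ with $dP/dP_n\le1+\varepsilon$. These are obtained by discarding a fraction at most $\varepsilon/(1+\varepsilon)$ of the population.

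(b) *The normal case.* $P_n=N(0,\Gamma_n)$, and $\mathcal N_n$ consists only of the $N(0,\Gamma)$ with $\Gamma^{-1}=\Gamma_n^{-1}+vv'$ and $v'\Gamma_nv\le\varepsilon$. This is a subset of the neighborhood (a).

We call $\hat\Gamma$ *consistent for every variance* if, for each $\delta>0$,

$$\sup_{P\in\mathcal N_n}\ \sup_{\xi}\ P\{|\xi'\hat\Gamma\xi-\xi'\Gamma(P)\xi|>\delta\,\xi'\Gamma_n\xi\}\to0.\tag{2.2}$$

No rate of convergence and no moments of $\hat\Gamma$ are assumed. Since $\Gamma(P)\le(1+\varepsilon)\Gamma_n$, condition (2.2) follows from uniform convergence in probability of $\xi'\hat\Gamma\xi/\xi'\Gamma(P)\xi$ to 1, which is Stein's requirement. The estimate $S$ satisfies (2.2), because under $P$ the variance of $\xi'S\xi$ is at most $(1+\varepsilon)\kappa(\xi'\Gamma_n\xi)^2/n$.

We cannot let $\varepsilon$ tend to 0. By Schwarz's inequality $|\xi'(\Gamma(P)-\Gamma_n)\xi|\le(\kappa\varepsilon)^{1/2}\xi'\Gamma_n\xi$, so that the constant estimate $\Gamma_n$ would then satisfy (2.2).

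**3. A completeness property of the sample covariance matrix.** Call a statistic $N$, whose values are symmetric $p\times p$ matrices, *null* if for each $\delta>0$

$$\sup_{P\in\mathcal N_n}\ \sup_{|\xi|\le1}\ P\{|\xi'N\xi|>\delta\}\to0.\tag{3.1}$$

Null statistics play the part of unbiased estimates of zero. They need not be small: a randomly rotated matrix with equally many eigenvalues $+1$ and $-1$ is null. We shall show that they are asymptotically orthogonal to functions of $S$. Let $S_M$ be obtained from $S$ by omitting the terms with $X_i'\Gamma_n^{-1}X_i>Mn$.

**Theorem 1.** *Under the assumptions of section 2, in either case (a) or case (b), let $N$ be null. Then $\tau N=o_P(1)$. Further, let $C$ and $D$ be bounded, with $D$ symmetric, let $M>\gamma$ be fixed, and let $g$ be continuous with a finite limit at $+\infty$. Then*

$$\tau\big[N\,g(C\Gamma_n^{-1/2}S_M\Gamma_n^{-1/2}C'+D)\big]=o_P(1+\tau|N|).\tag{3.2}$$

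Replacing $X_i$ by $\Gamma_n^{-1/2}X_i$, we may suppose that $\Gamma_n=I$. In case (b) we have $S_M=S$ with probability tending to 1, and there we shall work with $M=\infty$.

Let $d=\sup_n\|D\|$, fix $z\ge d+1$, and put

$$H=zI+D,\qquad q=\sup_n\|H^{-1/2}C\|^2,\qquad y(x)=n^{-1/2}H^{-1/2}Cx\,1\{|x|^2\le Mn\}.$$

We can make $q$ as small as we please by taking $z$ large. With $Y_i=y(X_i)$ we have, for all vectors $w$,

$$E(w'Y_i)^2\le q|w|^2/n,\qquad E(w'Y_i)^4\le\kappa q^2|w|^4/n^2 .\tag{3.3}$$

Put

$$A=I+\sum_iY_iY_i',\qquad A_i=A-Y_iY_i',\qquad \ell_i(x)=\log\big(1+y(x)'A_i^{-1}y(x)\big).$$

In case (a) let $\psi(x)=E\,\ell_i(x)$. This does not depend on $i$, and both $\ell_i$ and $\psi$ take values in $[0,qM]$. In case (b) let $\psi=0$. Finally let

$$R=\log\det A-\sum_i\psi(X_i)-c_n,$$

where the constant $c_n$ makes $ER=0$. In case (a) the standard deviation of $\log\det A$ can be of order $\sqrt n$, and we have removed its Hájek projection.

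**Lemma.** *If $q$ is sufficiently small, then for all $n$*

$$ER^2\le1,\qquad Ee^{-R/2}\le2.\tag{3.4}$$

*Proof.* Consider first case (b). As a function of the matrix $Y=(Y_1,\dots,Y_n)$, $\log\det A$ has gradient $2(I+YY')^{-1}Y$. This has at most $n$ nonzero singular values, each at most 1. Hence $R$ is a function of the standard normal coordinates of the $X_i$ with Lipschitz constant $\sqrt q$. The Gaussian concentration inequalities [4] give $ER^2\le q$ and $Ee^{-R/2}\le e^{q/8}$.

In case (a), let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Since $\log\det A=\log\det A_i+\ell_i(X_i)$, and $A_i$ does not involve $X_i$, the martingale differences of $R$ are

$$r_i=h_i(X_i)-\int h_i\,dP_n,\qquad\text{where}\quad h_i(x)=E[\ell_i(x)\mid\mathcal F_{i-1}]-\psi(x).$$

Take $qM\le1/2$, so that $|r_i|\le1$. Write $\|\cdot\|_2$ for the norm of a function of $x$ in $L^2(P_n)$. Since $e^{-r}\le1-r+r^2$ for $|r|\le1$,

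$$E[r_i^2\mid\mathcal F_{i-1}]\le\|h_i\|_2^2,\qquad E[e^{-r_i}\mid\mathcal F_{i-1}]\le\exp\|h_i\|_2^2.\tag{3.5}$$

For $j\ne i$ let $B=(A_i-Y_jY_j')^{-1}$. Deleting the $j$th observation increases $\ell_i(x)$ by an amount between 0 and

$$\frac{(y(x)'BY_j)^2}{1+Y_j'BY_j}.$$

By (3.3) and $B^2\le B$, the $L^2(P_n)$ norm of this function of $x$ is at most

$$\frac{\sqrt\kappa\,q}{n}\cdot\frac{Y_j'B^2Y_j}{1+Y_j'BY_j}\le\frac{\sqrt\kappa\,q}{n},$$

whatever the observations may be. Thus changing one observation changes $\ell_i$, and hence $h_i$, by at most $b=2\sqrt\kappa\,q/n$ in norm.

Now $h_i$ has mean zero as a random element of $L^2(P_n)$. The orthogonality of its own martingale differences therefore gives $E\|h_i\|_2^2\le nb^2$. The bounded differences inequality [4] then gives

$$\Pr\{\sqrt n\,\|h_i\|_2>2\sqrt\kappa\,q\,(1+t)\}\le e^{-2t^2}\qquad(t>0).$$

For small $q$ it follows that $E\exp(n\|h_i\|_2^2)\le2$ for all $i$ and $n$.

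By (3.5), $ER^2\le n^2b^2=4\kappa q^2$ and $E\exp(-R-\sum\|h_i\|_2^2)\le1$. Hence, by the inequalities of Schwarz and Jensen,

$$(Ee^{-R/2})^2\le E\exp\sum_i\|h_i\|_2^2\le\frac1n\sum_iE\exp(n\|h_i\|_2^2)\le2 .$$

This proves the lemma.

*Proof of Theorem 1.* Let $\Pi_0$ be the joint distribution of a sample from $P_n$ and a vector $u$ which, given the sample, is $N(0,A^{-1})$. Any randomization used by $N$ is carried along as an independent variable. With respect to the product of $P_n^{\,n}$ and $N(0,I)$, the density of $\Pi_0$ is

$$(\det A)^{1/2}\prod_i\exp\{-\tfrac12(u'Y_i)^2\}.$$

The measure $\Pi_1=e^{-R/2}\Pi_0$ has total mass at most 2. Its density is a constant multiple of

$$\prod_i\exp\{\tfrac12\psi(X_i)-\tfrac12(u'Y_i)^2\}.$$

Thus under $\Pi_1$, given $u$, the observations are independent with a common distribution $P_u$, where

$$\frac{dP_u}{dP_n}(x)=\frac1{Z(u)}\exp\{\tfrac12\psi(x)-\tfrac12(u'y(x))^2\}.\tag{3.6}$$

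For small $q$ we have $P_u\in\mathcal N_n$ whenever $|u|^2\le2p$. In case (a), Jensen's inequality and (3.3) give $Z(u)\ge e^{-qp/n}$, so that (3.6) is at most $\exp(qM/2+qp/n)$. In case (b), $P_u=N(0,(I+vv')^{-1})$ with $v=n^{-1/2}C'H^{-1/2}u$, and $|v|^2\le2qp/n$.

Put $\xi=(2p)^{-1/2}H^{-1/2}u$, and let $\mathcal E$ be the event that $|u|^2\le2p$ and $|\xi'N\xi|>\delta$. On this event $|\xi|\le1$. Conditioning on $u$ and using (3.1), we find $\Pi_1(\mathcal E)\to0$. By (3.4), for every $t>0$,

$$\Pi_0(\mathcal E)\le e^{t/2}\,\Pi_1(\mathcal E)+t^{-2},$$

so that $\Pi_0(\mathcal E)\to0$. Also $\Pi_0\{|u|^2>2p\}\to0$, because $A^{-1}\le I$. Hence $\xi'N\xi\to0$ in $\Pi_0$-probability.

Under $\Pi_0$, given the sample and the randomization, $Q=\xi'N\xi$ is a quadratic form in normal variables, with mean

$$\tfrac12\tau[NH^{-1/2}A^{-1}H^{-1/2}]=\tfrac12\tau[N(zI+D+CS_MC')^{-1}].$$

Every such form satisfies $EQ^4\le81(EQ^2)^2$, by hypercontractivity [9]. The Paley–Zygmund inequality then shows that, with conditional probability at least $1/324$, $|Q|$ is at least $2^{-1/2}$ times the absolute value of its conditional mean. Consequently

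$$\tau[N(zI+D+CS_MC')^{-1}]=o_P(1)\tag{3.7}$$

for every sufficiently large fixed $z$. Taking $C=D=0$ gives $\tau N=o_P(1)$.

The eigenvalues of $CS_MC'+D$ lie in $[-d,\infty)$. The functions $t\mapsto1/(z+t)$ with $z$ large span a dense subspace of $C_0[-d,\infty)$, since a finite signed measure annihilating them has an identically vanishing Stieltjes transform. So $g$ can be approximated uniformly on $[-d,\infty)$ by finite linear combinations of these functions and constants. An error of at most $\delta$ in $g$ changes the left side of (3.2) by at most $\delta\,\tau|N|$. Thus (3.2) follows from (3.7), and the theorem is proved.

**4. Optimum properties of the sample covariance matrix.** Let $C$ and $D$ be nonrandom, with $D$ symmetric, and suppose that $C\Gamma_nC'$ and $D$ are bounded. We compare the eigenvalues of

$$\hat B=C\hat\Gamma C'+D\qquad\text{and}\qquad B=CSC'+D .$$

The choice $C=\Gamma_n^{-1/2}$, $D=0$ gives loss functions invariant under the full linear group. For bounded $\Gamma_n$ we may also take $C=I$, with $D=0$ or $D=-\Gamma_n$.

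**Theorem 2.** *Under the assumptions of section 2, in either case (a) or case (b), let $\hat\Gamma$ be nonnegative definite and consistent for every variance. Then for every convex Lipschitz function $f$ on the real line,*

$$\tau f(\hat B)\ge\tau f(B)-o_P(1).\tag{4.1}$$

*If $\tau f(\hat B)-\tau f(B)=o_P(1)$ for one such $f$ which is strictly convex and continuously differentiable, then $\tau|C(\hat\Gamma-S)C'|=o_P(1)$.*

*Proof.* Since both $\hat\Gamma$ and $S$ satisfy (2.2), the statistic $N=\hat B-B$ is null. Hence $\tau N=o_P(1)$. As $\hat\Gamma$ and $S$ are nonnegative definite,

$$\tau|N|\le\tau(C\hat\Gamma C')+\tau(CSC')=2\tau(CSC')+\tau N=O_P(1).$$

Let $B_M=CS_MC'+D$. By (2.1), $E(X_1'\Gamma_n^{-1}X_1)^2\le\kappa p^2$. It follows that

$$B-B_M\ge0,\qquad E\,\tau(B-B_M)\le\|C\Gamma_nC'\|\,\frac{\kappa p}{Mn}.\tag{4.2}$$

It follows also that $E\,\tau(\Gamma_n^{-1/2}S\Gamma_n^{-1/2})^2\le1+\kappa p/n$, so that $E\,\tau B_M^2$ is bounded uniformly in $n$ and $M$.

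By uniform approximation we may suppose $f$ continuously differentiable. Then $f'$ is continuous, bounded and monotone, and Theorem 1 gives $\tau[Nf'(B_M)]=o_P(1)$ for each fixed $M>\gamma$. This remains true if $M=M_n$ tends to infinity slowly enough, and we make such a choice. By (4.2) and the monotonicity of eigenvalues,

$$\tau[(\hat B-B_M)f'(B_M)]=o_P(1),\qquad\tau f(B)-\tau f(B_M)=o_P(1).\tag{4.3}$$

Let $\hat B$ and $B_M$ have eigenvalues $\alpha_i$ and $\beta_j$, with orthonormal eigenvectors $a_i$ and $b_j$. Let $\pi$ be the probability measure which gives mass $(a_i'b_j)^2/p$ to the point $(\alpha_i,\beta_j)$. Then

$$\tau[g(\hat B)h(B_M)]=\int g(\alpha)h(\beta)\,d\pi$$

for all functions $g$ and $h$. Thus (4.3) gives

$$\tau f(\hat B)-\tau f(B)=\int\{f(\alpha)-f(\beta)-(\alpha-\beta)f'(\beta)\}\,d\pi+o_P(1).\tag{4.4}$$

The integrand is nonnegative, which proves (4.1).

Suppose now that $f$ is strictly convex and that (4.4) is $o_P(1)$. The integrand is bounded away from 0 on each set $\{|\beta|\le L,\ |\alpha-\beta|\ge\delta\}$, and $\int\beta^2d\pi=O_P(1)$. Hence $\pi\{|\alpha-\beta|\ge\delta\}=o_P(1)$ for each $\delta>0$.

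Let $h(t)=\min(t,L)$ with $L>0$. All the eigenvalues are at least $-\|D\|$, so that $h$ is bounded on them, and

$$\tau\big(h(\hat B)-h(B_M)\big)^2=\int(h(\alpha)-h(\beta))^2d\pi=o_P(1).$$

Since $\tau(\hat B-B_M)=o_P(1)$, this also gives $\tau(\hat B-L)_+=\tau(B_M-L)_++o_P(1)$. Therefore

$$\tau|\hat B-B_M|\le2\tau(B_M-L)_++o_P(1)\le\frac2L\,\tau B_M^2+o_P(1).$$

As $L$ is arbitrary, this and (4.2) complete the proof.

In the normal case the argument applies to other matrix parameters. If a function $h(S)$ and another estimate $\hat\Psi$ are both consistent for all the quadratic forms of a parameter $\Psi(\Gamma)$, uniformly over unit vectors and over $\mathcal N_n$, then their difference is null.

**Theorem 3.** *In case (b), suppose that $\gamma<1$ and that $\Gamma_n$ and $\Gamma_n^{-1}$ are bounded. Let $h$ be continuous on $(0,\infty)$, let $\hat\Psi$ be nonnegative definite, and suppose that $\hat\Psi-h(S)$ is null. Then for every convex Lipschitz $f$ and every bounded symmetric $\Psi_n$,*

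$$\tau f(\hat\Psi)\ge\tau f(h(S))-o_P(1),\qquad\tau(\hat\Psi-\Psi_n)^2\ge\tau(h(S)-\Psi_n)^2-o_P(1).\tag{4.5}$$

*Proof.* The extreme eigenvalues of $\Gamma_n^{-1/2}S\Gamma_n^{-1/2}$ tend in probability to $(1\pm\sqrt\gamma)^2$; see [1]. So, with probability tending to 1, $S_M=S$ and the eigenvalues of $S$ lie in a fixed compact subset of $(0,\infty)$.

Put $N=\hat\Psi-h(S)$. As before, $\tau|N|=O_P(1)$. Theorem 1 with $C=\Gamma_n^{1/2}$, $D=0$ gives $\tau[Ng(S)]=o_P(1)$ for every $g$ continuous on $(0,\infty)$. With $C=0$, $D=\Psi_n$ it gives $\tau[N\Psi_n]=o_P(1)$. The first inequality follows as in (4.4), on taking $g=f'\circ h$. The second follows by expanding the square and taking $g=h$. This proves the theorem.

These theorems have the following consequences. In (ii) to (v) we are in the normal case with $\gamma<1$. We use the fact that the empirical distribution of the eigenvalues of $\Gamma_n^{-1}S$ then tends to the Marchenko–Pastur law $\mu_\gamma$ (see [1]). Its support is $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, its mean is 1, and

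$$\int t^{-1}d\mu_\gamma=\frac1{1-\gamma},\qquad-\int\log t\,d\mu_\gamma=1+\frac{1-\gamma}{\gamma}\log(1-\gamma)=:l(\gamma)>0.$$

(i) *Other loss functions.* Suppose that a convex $f$, possibly taking the value $+\infty$, is finite near a fixed compact interval which contains the eigenvalues of $B$ with probability tending to 1. Then (4.1) holds for $f$, since $f$ has a convex Lipschitz minorant which agrees with it on that interval. The same remark applies to (4.5). In the normal case this covers $\operatorname{tr}(\hat\Gamma-\Gamma_n)^2$ for bounded $\Gamma_n$. For $\gamma<1$ it also covers every convex function on $(0,\infty)$ summed over the eigenvalues of $\Gamma_n^{-1}\hat\Gamma$.

(ii) *The inverse.* Let $\hat\Gamma$ be positive definite and consistent for every variance, and put $\hat B=\Gamma_n^{-1/2}\hat\Gamma\Gamma_n^{-1/2}$. Let $f(t)=1/t$ for $t\ge(1-\sqrt\gamma)^2/2$, continued along its tangent to the left. This $f$ is bounded on $[0,\infty)$. If $u$ is uniform on the unit sphere, independent of the data, and $\xi=\Gamma_n^{1/2}u$, then

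$$\frac{\xi'\hat\Gamma^{-1}\xi}{\xi'\Gamma_n^{-1}\xi}\ge u'f(\hat B)u=\tau f(\hat B)+o_P(1)\ge\frac1{1-\gamma}-o_P(1).$$

In most directions, therefore, the inverse is overestimated at least as badly as it is by $S^{-1}$.

(iii) *The determinant.* For the same $\hat\Gamma$, the choice $f=-\log$ gives

$$p^{-1}\log(\det\hat\Gamma/\det\Gamma_n)\le-l(\gamma)+o_P(1).$$

Suppose instead that $\xi'\hat\Gamma^{-1}\xi/\xi'\Gamma^{-1}\xi\to1$ in probability, uniformly in $\xi$ and over $\mathcal N_n$. After a linear transformation $\Gamma_n=I$. Since $\xi'S^{-1}\xi/\xi'\Gamma^{-1}\xi$ is distributed as $n/\chi^2_{n-p+1}$, Theorem 3 applies with $\hat\Psi=\hat\Gamma^{-1}$ and $h(t)=(1-\gamma)/t$. It gives

$$p^{-1}\log(\det\hat\Gamma/\det\Gamma_n)\ge-1-\gamma^{-1}\log(1-\gamma)-o_P(1),$$

and the constant on the right is positive. Together with (ii), this shows that no two of the requirements (4.1), (4.2), (4.3) of [16] can hold together. Either requirement on quadratic forms makes the determinant wrong by a factor exponential in $p$.

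(iv) *Minimax estimates.* For Stein's loss, $f(t)=t-\log t-1$, an estimate consistent for every variance has risk at least $p\,l(\gamma)-o(p)$ at $\Gamma_n$. To first order this is the risk of $S$. By formulas (4.10) and (4.11) of [16], the minimax risk is smaller than that of $S$ by

$$-\sum_{i=1}^p\log\Big(1+\frac{p-2i+1}{n}\Big),$$

which is of exact order $p$. Hence the inconsistency which Stein found in his minimax estimate is shared by every minimax estimate.

(v) *The extreme roots.* Take $f(t)=(t-c)_+$ and $f(t)=(c-t)_+$. We find that, for a nonnegative definite estimate consistent for every variance, the largest eigenvalue of $\Gamma_n^{-1}\hat\Gamma$ is at least $(1+\sqrt\gamma)^2-o_P(1)$ and the smallest is at most $(1-\sqrt\gamma)^2+o_P(1)$.

(vi) *More variables than observations.* Let $\gamma>1$, in either case (a) or case (b), and apply Theorem 2 with $f(t)=(\delta-t)_+$. For every $\delta>0$, a fraction at least $1-1/\gamma-o_P(1)$ of the eigenvalues of $\Gamma_n^{-1}\hat\Gamma$ lie below $\delta$. So the singularity of $S$ cannot be effectively repaired without losing consistency for some variance.

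(vii) *Unknown means.* Choose the origin so that $P_n$ has mean 0. Suppose that $\hat\Gamma$ satisfies (2.2) with the central second moments of $P$ in place of $\Gamma(P)$. Then $\hat\Gamma+\bar X\bar X'$ satisfies (2.2) as written, and $E\,\tau(C\bar X\bar X'C')=O(1/n)$. Hence Theorem 2 holds for $\hat\Gamma$ also.

(viii) *There is no such theorem for a mean vector.* For observations from $N(\mu,I)$, estimate $\mu$ by $\bar X$ if $|\bar X|^2>p/n+n^{-1/4}$, and by 0 otherwise. When $|\mu|^2>2n^{-1/4}$ this estimate equals $\bar X$ with probability tending to 1. It is therefore consistent for each $\xi'\mu$, uniformly in $\mu$ and in $|\xi|\le1$. Yet at $\mu=0$ its error vanishes with probability tending to 1, while $|\bar X|^2\to\gamma$.

**5. Simultaneous estimation of a covariance matrix and its inverse.** Suppose now that $X_1,\dots,X_n$ are independent $N(0,\Gamma)$, with $\Gamma$ nonsingular and completely unknown, and that $1\le p\le n$. For a positive definite estimate $\hat\Gamma$ and $\xi\ne0$ put

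$$U=\frac{\xi'\hat\Gamma\xi}{\xi'\Gamma\xi},\qquad V=\frac{\xi'\hat\Gamma^{-1}\xi}{\xi'\Gamma^{-1}\xi},\qquad W=\Big(\frac{\det\hat\Gamma}{\det\Gamma}\Big)^{1/p}.$$

Let $m_k=n-k+1$ and $m=m_p$, and let $K_n=K((p-1)/n)$, with $K$ given by (1.2). Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal, and write $nS=LL'$ with $L\in\mathcal T$. We shall use the estimate

$$\hat\Gamma=L\operatorname{diag}\big(1/w(m_1),\dots,1/w(m_p)\big)L',\tag{5.1}$$

where

$$w(t)=\begin{cases}\sqrt{nm}&\text{if }4m\ge n,\\ \min\{\max(t,2m),\,n/2\}&\text{if }4m<n.\end{cases}$$

**Theorem 4.** (a) *Let $\delta>0$. For the estimate (5.1), the probability that $U$, $V$, $W$ and their reciprocals are all at most $(1+\delta)K_n$ tends to 1 as $n\to\infty$, uniformly in $p\le n$, $\Gamma$ and $\xi$.*

(b) *Let $p\le n-4$ and $a,b,\theta>0$. If an estimate satisfies $P_\Gamma\{U>a\}\le\theta$ and $P_\Gamma\{V>b\}\le\theta$ for all $\Gamma$ and $\xi$, then*

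$$\sqrt{ab}\ge(1-13\sqrt\theta)\,K(p/n).\tag{5.2}$$

(c) *Along any sequence $p=p_n\le n$, no estimate has the property in* (a) *with $1-\delta$ in place of $1+\delta$.*

We need some standard facts about the Wishart distribution [14]. If $\Gamma=gg'$ with $g\in\mathcal T$, then $L=gT$. The entries of $T$ are independent, those below the diagonal are standard normal, and $T_{kk}^2$ is distributed as $\chi^2_{m_k}$. The matrix $L^{-1}(X_1,\dots,X_n)$ is independent of $L$, and its distribution does not involve $\Gamma$. The lower right and upper left blocks of $T$ are again triangular factors of Wishart matrices. Hence, for a fixed vector $u$,

$$\sum_{j\ge k}(T'u)_j^2\sim\Big(\sum_{j\ge k}u_j^2\Big)\chi^2_{m_k},\qquad\sum_{j\le k}(T^{-1}u)_j^2\sim\Big(\sum_{j\le k}u_j^2\Big)\Big/\chi^2_{m_k}.\tag{5.3}$$

*Proof of* (a). We have $W^p=\prod_k T_{kk}^2/w(m_k)$. Each $m_k/w(m_k)$ lies between $1/K_n$ and $K_n$. Also

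$$\frac1p\sum_kE\,|\log(T_{kk}^2/m_k)|=O\Big(\frac1p\sum_km_k^{-1/2}\Big)=O(n^{-1/2}).$$

This disposes of $W$.

If $4m\ge n$, then $\hat\Gamma=K_nS$. Thus $U\sim K_n\chi_n^2/n$ and $V\sim K_nm/\chi^2_m$, and the assertion follows.

Let $4m<n$, and write $w_k=w(m_k)$. For suitable nonrandom unit vectors $u$ and $v$,

$$U=\sum_k(T'u)_k^2/w_k,\qquad V=\sum_kw_k(T^{-1}v)_k^2 .$$

Summation by parts gives $U=\sum\alpha_kZ_k$ and $V=\sum\beta_kZ_k^*$, where

$$Z_k=\frac1{m_k}\sum_{j\ge k}(T'u)_j^2,\qquad Z_k^*=m_k\sum_{j\le k}(T^{-1}v)_j^2 .$$

The coefficients are $\alpha_1=\beta_p=2$ and

$$\alpha_k=m_k\int_{m_k}^{m_k+1}\frac{w'(t)}{w(t)^2}\,dt\quad(k>1),\qquad\beta_k=\frac1{m_k}\int_{m_k-1}^{m_k}w'(t)\,dt\quad(k<p).$$

These last coefficients lie in $[0,1/m_k]$, and such a $\beta_k$ vanishes unless $m_k\ge2m+1\ge3$. Each of the sums $\sum\alpha_k$ and $\sum\beta_k$ is at most

$$2+\int_{2m}^{n/2}\frac{dt}t=K_n.$$

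By (5.3), $E(Z_k-1)_+=O(m_k^{-1/2})$, and the same holds for $Z_k^*$ when $m_k\ge3$. Moreover $Z_1$, $Z_p^*$ and their reciprocals are $1+O_P(m^{-1/2})$. Since $\sum m_k^{-3/2}=O(m^{-1/2})$, both $U$ and $V$ are at most $K_n+O_P(m^{-1/2})$. So are their reciprocals, because $U\ge2Z_1$ and $V\ge2Z_p^*$. All these bounds are uniform, and $K_n\sqrt m\to\infty$ uniformly in $p$. This proves (a).

*Proof of* (b). Let $u$ and $v$ be unit vectors whose coordinates have fixed absolute values, to be chosen below, and independent symmetric signs, independent of the data. For positive definite $A$ and $t\in\mathcal T$ put

$$\lambda(A,t)=\Pr\{u'tAt'u>a\}+\Pr\{v'(tAt')^{-1}v>b\}.$$

Write the estimate as $LA(L,\omega)L'$, where $\omega$ consists of $L^{-1}(X_1,\dots,X_n)$ and any randomization. Apply the hypothesis with $\Gamma=gg'$, taking $\xi=(g')^{-1}u$ for $U$ and $\xi=gv$ for $V$. This gives

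$$E\,\lambda(A(gT,\omega),T)\le2\theta\qquad\text{for all }g\in\mathcal T.\tag{5.4}$$

We now use the averaging argument of Hunt and Stein. Let $\rho$ be right Haar measure on $\mathcal T$. Since $\mathcal T$ is solvable, there are sets $J_r$ of finite positive measure such that $\rho(J_rt\,\triangle\,J_r)/\rho(J_r)\to0$ for every $t$; see [3]. Average (5.4) over $g\in J_r$, and take $gT$ as the new variable of integration. By dominated convergence, its range $J_rT$ may be replaced by $J_r$ with an error tending to 0. Hence there is a nonrandom $A$ with $E\,\lambda(A,T)\le3\theta$. With $\zeta=T'u$ and $\eta=T^{-1}v$, this implies

$$\Pr\{\zeta'A\zeta>a\}\le3\theta,\qquad\Pr\{\eta'A^{-1}\eta>b\}\le3\theta.\tag{5.5}$$

Next we pass from probabilities to means. For a diagonal matrix $e$ of signs, $(eTe,eu,ev)$ has the same distribution as $(T,u,v)$. Therefore the distributions of $\zeta$ and $\eta$ are invariant under changes of sign of their coordinates.

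Each $\zeta_k$ is the sum of $T_{kk}u_k$ and an independent centered normal variable, so that $E\zeta_k^4\le3(E\zeta_k^2)^2$. By the equation $T\eta=v$ and (5.3), $\eta_k$ is distributed as

$$\big(v_k+c_kZ/\chi_{m_k+1}\big)\big/\chi_{m_k},$$

where $c_k$ is a constant, $Z$ is standard normal, and the four variables are independent. Now $m_k\ge5$ and $E\chi_j^{-4}/(E\chi_j^{-2})^2=(j-2)/(j-4)$. So the numerator has kurtosis at most 6, and $E\eta_k^4\le18(E\eta_k^2)^2$.

By the invariance under changes of sign and Schwarz's inequality, every linear form in $\zeta$ or in $\eta$ has kurtosis at most 54. Each of the two quadratic forms $Q$ in (5.5) is a sum of squares of linear forms, so that $EQ^2\le54(EQ)^2$ by Minkowski's inequality. Its integral over an event of probability at most $3\theta$ is therefore at most $13\sqrt\theta\,EQ$. The coordinates being uncorrelated, (5.5) yields

$$a\ge(1-13\sqrt\theta)\sum_kA_{kk}E\zeta_k^2,\qquad b\ge(1-13\sqrt\theta)\sum_k(A^{-1})_{kk}E\eta_k^2 .$$

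We may suppose that $13\sqrt\theta<1$. Since $A_{kk}(A^{-1})_{kk}\ge1$,

$$\sqrt{ab}\ge(1-13\sqrt\theta)\sum_k(E\zeta_k^2\,E\eta_k^2)^{1/2}.\tag{5.6}$$

It remains to choose $u$ and $v$. Put $\sigma=1-p/n$, and divide $[\sigma,1]$ into the intervals $I_k=[(m_k-1)/n,\ m_k/n]$. Let $G$ and $F$ be continuous, piecewise smooth and monotone on $[\sigma,1]$, with $G$ going from 0 to 1 and $F$ from 1 to 0. Let $u_k^2$ be the increase of $G$ over $I_k$, and $v_k^2$ the decrease of $F$. By (5.3),

$$\sum_{j\ge k}E\zeta_j^2=nsG(s)\ \text{ at }s=\frac{m_k}n,\qquad\sum_{j\le k}E\eta_j^2=\frac{F(s)}{ns-1}\ \text{ at }s=\frac{m_k-1}n .$$

The difference $F(s)/(ns-1)-F(s)/(ns)$ is nonincreasing. Hence

$$E\zeta_k^2=n\int_{I_k}(sG)'\,ds,\qquad E\eta_k^2\ge-\frac1n\int_{I_k}(F/s)'\,ds .$$

By Schwarz's inequality on each $I_k$, the sum in (5.6) is at least

$$\int_\sigma^1\{-(sG)'\,(F/s)'\}^{1/2}\,ds.\tag{5.7}$$

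If $\sigma\le1/4$, take $G(s)=4\sigma(s-\sigma)/s^2$ for $s\le2\sigma$ and $G=1$ elsewhere. Take $F(s)=4s(1-s)$ for $s\ge1/2$ and $F=1$ elsewhere. On the intervals $[\sigma,2\sigma]$, $[2\sigma,1/2]$ and $[1/2,1]$ the integrand is $2\sigma/s^2$, $1/s$ and $2$ respectively. Thus (5.7) equals $2+\log(1/(4\sigma))$.

If $\sigma>1/4$, put $c=\log4/\log(1/\sigma)$, so that $c>1$, and let

$$h(s)=1-(\sigma/s)^c\quad(s\le\sqrt\sigma),\qquad h(s)=s^c\quad(s\ge\sqrt\sigma).$$

Then $h$ increases continuously from 0 to 1, and $sh'=c\max(h,1-h)$. It follows that $G=h/s$ and $F=s(1-h)/\sigma$ are monotone and have the required end values. The integrand in (5.7) is $h'/\sqrt\sigma$, and the integral is $\sigma^{-1/2}$.

In both cases (5.7) equals $K(p/n)$, which proves (b).

*Proof of* (c). Let $p_0=\min(p,n-4)$. An estimate in dimension $p$ yields one in dimension $p_0$: adjoin independent standard normal coordinates to the observations, and take the upper left block $\hat\Gamma_{11}$ of the result. Since $(\hat\Gamma_{11})^{-1}\le(\hat\Gamma^{-1})_{11}$, the hypothesis of (b) is inherited.

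The function $K$ has Lipschitz constant 1 in the variable $-\log(1-\gamma)$. Hence

$$K(p_0/n)=K_n+O(1/m)=(1+o(1))K_n.$$

An estimate with the property described in (c) would satisfy the hypothesis of (b) with $a=b=(1-\delta)K_n$ and $\theta\to0$, contradicting (5.2). This completes the proof.

The estimate (5.1) has the same form as Stein's minimax estimate, with different weights. For $p/n\to\gamma<1$ the best multiple of $S$ gives the factor $(1-\gamma)^{-1/2}$, which is strictly larger than $K(\gamma)$ exactly when $\gamma>3/4$. Thus, in the problem which Stein posed, nothing is gained asymptotically by leaving the multiples of $S$ until the dimension exceeds three quarters of the sample size.
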